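# On private vector summation with two shuffled messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ users, each holding a vector in $[0,1]^d$, whose sum is to be estimated in the shuffle model of differential privacy. With one message per user, the optimal mean squared error is known to be of order $n^{d/(d+2)}$. We determine the optimal error with two messages per user. For every fixed $d\ge3$ it equals $n^{\theta_d}$ up to polylogarithmic factors, where
$$\theta_d=\frac{(d-2)(d^2-8)}{d^2(d+2)}.$$
The upper bound comes from an explicit protocol whose analyzer adds up the messages. The lower bound holds for every analyzer, provided that the protocol stays private when half of the users drop out. For analyzers that add up the messages, it holds without this proviso, and even if both messages pass through the same shuffler.

## 1 Introduction

Summing vectors held by different users is the basic step of private federated learning. The shuffle model [5, 6, 9] allows this without a trusted curator. Users encode their data as randomized messages, and the server receives the messages without learning who sent them. Each message has to be anonymized, so a central question is how accurate a protocol can be with a given number of messages per user.

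For scalars, Balle et al. [3] showed that the optimal mean squared error (MSE) with one message is of order $n^{1/3}$. They later obtained $n^{1/9}$ with two messages by a recursive construction [4]. Protocols based on the secret sharing scheme of Ishai et al. [13] reach constant error with a larger constant number of messages [4, 12].

For vectors, Asi et al. [1] proved that the optimal single-message MSE is of order $n^{d/(d+2)}$; see [15] for recent work on that case. They also bounded, up to logarithmic factors, the number of messages needed to match a trusted curator. These results leave a polynomial gap already for two messages. Carrying the recursion of [4] over to $\mathbb R^d$ gives the exponent $(d/(d+2))^2$. The attack of [1], which lists all pairs of messages, gives the lower exponent $1-4/d$ when run at the finest scale. For $d=3$ and $d=4$, this does not even exclude constant error.

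Our budget of two messages is a cap on every user. A budget on the *expected* number of messages is a different resource, since a few users may then send extra noise messages, as in [11]. A cap is what a rate-limited shuffler enforces [1], and under a cap the noise must travel in the same two messages as the data.

We close the gap for all fixed $d\ge3$. Our contributions are as follows.

1. We construct a two-message protocol with MSE $n^{\theta_d}$ up to polylogarithmic factors (Theorem 1). The exponent drops from $9/25$ to $1/45$ for $d=3$, and from $4/9$ to $1/6$ for $d=4$.
2. We prove a matching lower bound, with no restriction on the length of the messages (Theorem 2).
3. The main step of the lower bound is a transport inequality (Lemma 5). It turns any accurate analyzer into a procedure that approximately recovers a whole set of inserted inputs.

**Outline of paper.** Section 2 defines the model. Section 3 describes how an input is split into two summands, and Section 4 gives the protocol. Section 5 states the two theorems and reduces them to lemmas, which are proved in the appendix. Section 6 lists the questions that remain.

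## 2 Problem setup

We use the model of [4]. A *two-message protocol* consists of a countable message set $\mathcal Y$, a Markov kernel $x\mapsto R_x$ from $[0,1]^d$ to $\mathcal Y\times\mathcal Y$, and an analyzer $A$. User $i$ independently draws $(a_i,b_i)\sim R_{x_i}$, and sends $a_i$ to the first shuffler and $b_i$ to the second. The *view* is the pair of multisets $(\{a_i\},\{b_i\})$. The error is
$$\mathrm{MSE}=\sup_{x_1,\dots,x_n}\mathbb E\Big\|A(\text{view})-\sum_{i=1}^n x_i\Big\|^2 .$$

Two laws $P,P'$ are *$(\varepsilon,\delta)$-close* if $P(E)\le e^\varepsilon P'(E)+\delta$ for all events $E$, and the same holds with $P,P'$ exchanged. A view is *private* if changing one input gives $(\varepsilon,\delta)$-close laws. We consider two requirements.

1. **Robust privacy.** The view of $\lfloor n/2\rfloor$ users is private. By post-processing, so is the view of any larger number of users. Robustness to dropouts was formalized in [2], and is the assumption behind the multi-message lower bounds of [2, 7].
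2. **Merged privacy.** The single multiset formed by all $2n$ messages is private. This is the model of [1, 6], and it is the weaker requirement.

A *summation protocol* is one whose analyzer outputs $\sum_y f(y)$, the sum running over all messages, for some $f:\mathcal Y\to\mathbb R^d$.

Throughout, $d\ge3$ is fixed, $0<\varepsilon\le1$ and $0<\delta\le1/n$.

**Notation.** Norms are Euclidean. The positive constants $c,C$, and those implicit in $\asymp$, depend only on $d$ and may change from line to line. We write $\theta=\theta_d$, $L=\log(1/\delta)$ and $\Lambda=L/\varepsilon$, so that $\Lambda\ge\log n$. Adding a pair of messages $T$ to a view $H$ gives the view $H+T$. A *cube of level $j$* is a set $z+[0,2^{-j})^d$ with corner $z\in2^{-j}\mathbb Z^d$.

## 3 Splitting an input into two sparse summands

We work with three scales $\ell=2^{-j_1}$, $r=2^{-j_2}$ and $\sigma=2^{-j_3}$. Here $j_1,j_2,j_3$ are the integer parts of
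$$\frac{d^2-8}{d^2(d+2)}\log_2n,\qquad\frac{2d^2+2d-8}{d^2(d+2)}\log_2n,\qquad\frac{2d^2+4d-8}{d^2(d+2)}\log_2n .$$
For large $n$ we have $j_1<j_2<j_3<2j_2$. Direct substitution gives
$$n\sigma^2\asymp\ell^{2-d}\asymp r^2\sigma^{-d/2}\asymp n^\theta,\qquad r^{-d}\asymp n\ell^{-d},\qquad\sigma^{-d/2}+\ell^{-d}\le Cn^{1-c}.\tag{3.1}$$

Let $\mathcal G=\sigma\mathbb Z^d$ and $Q=r/\sigma$. Taking quotients and remainders twice, each $x\in\mathcal G\cap[0,1)^d$ can be written uniquely as
$$x=u+rw'+\sigma w,\qquad w,w'\in\{0,\dots,Q-1\}^d,\qquad u\in Qr\,\mathbb Z^d\cap[0,1)^d .$$
List the binary digits of all coordinates of $u$ in decreasing order of significance, and assign them alternately to two vectors $u_1,u_2$. Then $u=u_1+u_2$. Define
$$g_1(x)=u_1+(r+\sigma)w,\qquad g_2(x)=u_2+r(w'-w),\tag{3.2}$$
so that $g_1(x)+g_2(x)=x$. Let $\mathcal S_i$ be the range of $g_i$. The term $rw$ cancels in the sum. Its purpose is to keep the points of $\mathcal S_1$ apart.

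We next connect each $\mathcal S_i$ by a tree $\mathcal T_i$, whose vertices are:

- a root;
- all cubes of levels $0,\dots,j_1$ contained in $[-3,2)^d$;
- all cubes of levels $j_1+1,\dots,j_2$ that meet $\mathcal S_i$;
- the points of $\mathcal S_i$.

The parent of a point is the cube of level $j_2$ containing it. The parent of a cube is the cube of the preceding level containing it, or the root if its level is $0$.

The *value* $f(v)$ of a vertex is $0$ for the root, the corner for a cube, and the point itself for a point. We write $j(v)$ for the level of $v$, where points are given level $j_2$.

**Lemma 1.** *For $i=1,2$ we have $\mathcal S_i\subset[-1,1)^d$, and each cube of level $j_2$ contains at most one point of $\mathcal S_i$. The tree $\mathcal T_i$ has at most $C(\sigma^{-d/2}+\ell^{-d})$ vertices, and*
$$\sum_{v\ne\mathrm{root}}4^{-j(v)}\le Cn^\theta\log n .$$

## 4 A two-message protocol for vector summation

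A message to shuffler $i$ is either a vertex of $\mathcal T_i$ or a *plain point* $z\in\mathcal G$, with value $f(z)=z$. The two kinds are distinguishable, and both take $O(\log n)$ bits.

### 4.1 Three layers of users

Most users send the two summands in (3.2). To hide them, a second layer of users randomizes the counts along the edges of the trees. Each of these users spends one message on a tree, and must carry its own input in the other, as a plain point.

These plain points have to be hidden in turn. A third layer of users therefore sends uniformly random plain points, and compensates for them with a coarse vertex of the tree. Such a vertex is again hidden by the second layer, so no further layer is needed.

Uniformly random messages are the *blanket* of [3]. Noise on overlapping groups of messages, analyzed by a change of basis, appears in [11].

### 4.2 Main algorithm

Set $\lambda=\Lambda^{13}$, $\beta=\Lambda^{17}$, $\mathcal Z=\mathcal G\cap[-1,3)^d$ and $\mathcal Z'=\mathcal G\cap[-2,5)^d$. In the protocol we take the inputs to lie in $[0,1/2]^d$. This rescaling costs a factor $4$ in the MSE.

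> **Algorithm 1.**
>
> **User with input $x$.** Round each coordinate randomly to a neighbouring multiple of $\sigma$, obtaining $\tilde x\in\mathcal G$ with mean $x$. Then choose exactly one of the following options.
>
> 1. *Edge mode.* For each $i\in\{1,2\}$ and each non-root $v\in\mathcal T_i$, with probability $\lambda/n$: toss a fair coin to send either $v$ or its parent to shuffler $i$. Send the plain point $\tilde x-f(v)+\xi$ to the other shuffler, where $\xi$ is uniform on $\mathcal G\cap[0,2^{-j(v)})^d$.
> 2. *Dense blanket.* For each $i$ and each $z\in\mathcal Z$, with probability $\beta\sigma^d\ell^{-d}/n$: send the cube of level $j_1$ containing $\tilde x-z$ to shuffler $i$, and the plain point $z$ to the other.
> 3. *Sparse blanket.* For each $i$ and each $z\in\mathcal Z'$, with probability $\beta\sigma^d/n$: send the root to shuffler $i$, and the plain point $z$ to the other.
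> 4. *Main mode.* With the remaining probability, send the vertices $g_1(\tilde x)$ and $g_2(\tilde x)$.
>
> **Analyzer.** Add the values of all messages and subtract $n\mu$, where $\mu$ is the data-independent vector of Lemma 2.

By Lemma 1 and (3.1), options 1–3 have total probability at most $1/2$ when $n\ge C$ and $\Lambda\le n^{c}$. We call this the *nontrivial range*. The correction $n\mu$ can be absorbed into $f$, so this is a summation protocol.

## 5 Analysis of the optimal error

Our first result bounds the error of Algorithm 1.

**Theorem 1.** *There is a robustly private two-message summation protocol with $\mathrm{MSE}\le C\Lambda^Cn^{\theta_d}$.*

The second shows that the exponent cannot be improved.

**Theorem 2.** *Let $n\ge C$. A two-message protocol has $\mathrm{MSE}\ge cn^{\theta_d}$ in each of the following cases.*

*(a) It is robustly private, and its analyzer is arbitrary.*

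*(b) It is a summation protocol with merged privacy.*

Together they give the optimal rate.

**Corollary 1.** *If $\Lambda=n^{o(1)}$, the optimal MSE in either class of Theorem 2 is $n^{\theta_d+o(1)}$. If $\varepsilon$ is fixed and $\delta$ is an inverse polynomial, it is $n^{\theta_d}$ up to a power of $\log n$.*

We make two comments before turning to the proofs.

**1.** We have $\theta_d=1-\frac4d+\frac{16}{d^2(d+2)}$. Hence counting pairs of messages does not give the correct exponent in any dimension $d\ge3$.

| $d$ | one message [1] | recursion of [4] | optimal exponent $\theta_d$ | counting pairs |
|---|---|---|---|---|
| 3 | 3/5 | 9/25 | **1/45** | 0 |
| 4 | 2/3 | 4/9 | **1/6** | 0 |
| 5 | 5/7 | 25/49 | **51/175** | 1/5 |
| 6 | 3/4 | 9/16 | **7/18** | 1/3 |

**2.** The exponent has the following informal explanation. An error budget $V$ pays for $J=V^{d/(d-2)}$ blanket users. They can hide $Jn^{2/d}$ edge users, who in turn protect that many distinct messages in each shuffler. Pairs of such messages must encode $(n/V)^{d/2}$ grid points. Solving $(Jn^{2/d})^2=(n/V)^{d/2}$ gives $V=n^\theta$.

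### Proof of Theorem 1

Outside the nontrivial range, the claimed bound exceeds $dn^2$ for a suitable $C$, and constant messages suffice. Inside it, the theorem follows from the next two lemmas.

**Lemma 2.** *In the nontrivial range, there is a vector $\mu$ for which Algorithm 1 has $\mathrm{MSE}\le C\beta^2n^\theta$.*

**Lemma 3.** *In the nontrivial range, Algorithm 1 is robustly private.*

### Proof of Theorem 2

We prove (a) here. The changes needed for (b) are in Appendix H.

Put $V=\max(1,\mathrm{MSE})$, $J=V^{d/(d-2)}$ and $N=\lfloor n/2\rfloor$. Let $X$ be uniform on $[0,1]^d$, and let $T\sim R_X$. Given a reference input $x_0$, let $H$ be an independent view of $N-1$ users who all hold $x_0$. Let $H^0$ be a view of $N$ such users.

As in [1], we use privacy through attacks that output a list. If a randomized procedure maps a view to a finite set $\mathcal L\subset\mathbb R^d$, then for every $s>0$,
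$$\mathbb P\big(\operatorname{dist}(X,\mathcal L(H+T))\le s\big)\le Cs^d\,\mathbb E|\mathcal L(H^0)|+1/n.\tag{5.1}$$
To see this, apply privacy to the event $\operatorname{dist}(x,\mathcal L)\le s$ for each fixed $x$, and integrate over $x$.

We first average the analyzer over half of the users. The result responds to a single user with high precision.

**Lemma 4.** *For every $x_0$ there are functions $A_0,A_1$ of a view such that*
$$\mathbb E\|A_0(H)\|^2\le V,\qquad\mathbb E\|A_1(H+T)-A_0(H)-X\|^2\le2V/n .$$

For the next two lemmas, fix $x_0$, a message $a$, and a law $P$ on $[0,1]^d\times\mathcal Y$. With $(U,B)\sim P$ independent of $H$, define
$$\kappa^2=\mathbb E\|A_1(H+(a,B))-A_0(H)-U\|^2.\tag{5.2}$$
The procedures below may depend on the protocol and on $x_0,a,P$. The first lemma is the step that is specific to two messages.

**Lemma 5.** *Let $(U_j,B_j)$, $j=1,\dots,k$, be independent draws from $P$, independent of $H$. Insert $B_1,\dots,B_k$ into the second multiset of $H$. From the resulting pair of multisets, a randomized procedure can produce a multiset $\{U'_1,\dots,U'_k\}$ that has the same law as $\{U_1,\dots,U_k\}$ and satisfies*
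$$\mathbb E\min_\tau\sum_{j=1}^k\|U_j-U'_{\tau(j)}\|^2\le8(V+k\kappa^2),$$
*where $\tau$ ranges over permutations.*

The term $V$ is shared among the $k$ points. An attacker can therefore insert many points of its own in order to locate a real one. Doing so at a sequence of scales gives a short and accurate list.

**Lemma 6.** *Suppose that $U$ has density at most $8$, and let $s>0$. There is a randomized procedure that returns at most $CJ$ points on every view. On the view $H+(a,B)$, one of these points is within distance $s$ of $U$ with probability at least $7/8-43\kappa^2/s^2$.*

We now measure how often a user sends a message that says little about its input. Let $R^i_x$ be the law of the $i$th message under $R_x$. For each $y\in\mathcal Y$, choose a number $q_i(y)\ge0$ and a set $\Gamma_i(y)\subset[0,1]^d$ of volume $1/8$ such that
$$R^i_x(y)\ge q_i(y)\ \text{ for }x\in\Gamma_i(y),\qquad R^i_x(y)\le q_i(y)\ \text{ for }x\notin\Gamma_i(y).$$
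Thus $q_i(y)$ is an upper quantile of $x\mapsto R_x^i(y)$. Define
$$m_i=\sum_yq_i(y),\qquad\mathcal W_i(x_0)=\{y:x_0\notin\Gamma_i(y)\}.$$
By construction,
$$R^i_{x_0}(\mathcal W_i(x_0))\le m_i.\tag{5.3}$$

**Lemma 7.** *For $i=1,2$ we have $nm_i\le CJn^{2/d}$.*

To finish, let $\varphi(T)=\mathbb E[X\mid T]$. Since $H$ is independent of $(X,T)$, this is also the best predictor of $X$ from $(H,T)$. Lemma 4 therefore gives $\mathbb E\|\varphi(T)-X\|^2\le2V/n$.

Averaging over a uniform $x_0$ shows that some $x_0$ satisfies
$$\mathbb P\big(T\in\mathcal W_1(x_0)\times\mathcal W_2(x_0)\big)\ge3/4 .$$
Fix this $x_0$. Let $\mathcal L$ consist of all $\varphi(a,b)$ for which $a\in\mathcal W_1(x_0)$ occurs in the first multiset and $b\in\mathcal W_2(x_0)$ occurs in the second.

With $s^2=8V/n$, Markov's inequality shows that the left side of (5.1) is at least $1/2$. On $H^0$, count separately the pairs that come from two users and from one user. Then (5.3) and Lemma 7 give
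$$\mathbb E|\mathcal L(H^0)|\le n^2m_1m_2+nm_1\le CJ^2n^{4/d}.$$
Hence (5.1) yields $(n/V)^{d/2}\le CV^{2d/(d-2)}n^{4/d}$, that is,
$$n^{(d^2-8)/(2d)}\le CV^{d(d+2)/(2(d-2))}.$$
So $V\ge cn^\theta$. For large $n$ this forces $V=\mathrm{MSE}$, which proves (a). ∎

## 6 Concluding remarks

Theorem 2 does not cover analyzers other than summation when the protocol is private only under full participation, or only with a merged shuffler. In the first case, Lemma 4 has no spare users to average over. In the second, a path in the proof of Lemma 5 may join two inserted messages. We do not know whether either setting permits a smaller exponent.

We have also made no attempt to optimize the power of $\Lambda$ in Theorem 1. Finding the sharp dependence on $\varepsilon$, $\delta$ and $d$ would be a first step towards a practical version of the protocol.

## Appendix

### A Proof of Lemma 1

Put $j_0=2j_2-j_3$, so that $Qr=2^{-j_0}$. The coordinates of $u_1,u_2$ lie in $[0,1-Qr]$. Those of $(r+\sigma)w$ lie in $[0,Qr)$, and those of $r(w'-w)$ lie in $(-Qr,Qr)$. Hence $\mathcal S_i\subset[-1,1)^d$.

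The cube of level $j_2$ containing $g_1(x)$ has corner $u_1+rw$. This corner determines $u_1$ and $w$, and thus $g_1(x)$. Also $\mathcal S_2\subset r\mathbb Z^d$. So each such cube contains at most one point of either set.

Let $M_j$ be the number of cubes of level $j$ that meet $\mathcal S_i$. The vector $u_i$ receives at most $\lceil dj/2\rceil$ digits from the first $j$ levels. Hence $M_j\le C2^{dj/2}$ for $j\le j_0$. Beyond level $j_0$, the count grows by at most a factor $2^d$ per level. Therefore
$$M_j\le C2^{h(j)},\qquad h(j)=\max\{dj/2,\ dj-dj_0/2\},\qquad h(j_2)=dj_3/2 .$$
Summing over $j$, and adding the $O(\ell^{-d})$ cubes of level at most $j_1$, gives the bound on the number of vertices.

The function $h(j)-2j$ is convex, so its maximum on $[0,j_2]$ is at an endpoint. By (3.1),
$$4^{-j}M_j\le C\max\{1,r^2\sigma^{-d/2}\}\le Cn^\theta .$$
There are $O(\log n)$ levels. The cubes of level at most $j_1$ contribute at most $C\sum_{j\le j_1}2^{(d-2)j}\le C\ell^{2-d}\le Cn^\theta$ in total. ∎

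### B Proof of Lemma 2

Let $\zeta$ be the sum of the values of a user's two messages, minus $\tilde x$.

- In the main mode, $\zeta=0$.
- In the edge mode for $v$, we have $\|\zeta\|\le C2^{-j(v)}$, and the law of $\zeta$ does not depend on the input.
- In the dense blanket, $-\zeta=(\tilde x-z)\bmod\ell$. This is uniform on $\mathcal G\cap[0,\ell)^d$ for every $\tilde x$.
- In the sparse blanket, $\zeta=z-\tilde x$. This mode has total probability $p_0\le C\beta/n$.

Hence $\mathbb E\zeta=\mu-p_0x$ for a vector $\mu$ that does not depend on $x$. The squared bias of the output is at most $C\beta^2$.

The users are independent. By Lemma 1 and (3.1), the variance is at most
$$C\big(n\sigma^2+\lambda n^\theta\log n+\beta\ell^{2-d}+\beta\big)\le C\beta n^\theta .\qquad∎$$

### C Proof of Lemma 3

We use a standard property of binomial noise (cf. [8]).

**Fact.** *Let $Y$ have at most $n$ independent coordinates $Y_v\sim\mathrm{Bin}(N_v,1/2)$, with all $N_v\ge M\ge CL$. Let $\Delta$ be an integer vector with $\|\Delta\|_1\le\sqrt M$. Then $Y$ and $Y+\Delta$ are $(C\|\Delta\|_1\sqrt{L/M},\ \delta/40)$-close.*

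Indeed, by Hoeffding's inequality, $|Y_v-N_v/2|\le2\sqrt{N_vL}$ for all $v$, except with probability $2n\delta^8\le\delta/40$. Within distance $3\sqrt{N_vL}$ of $N_v/2$, the ratio $(N_v-y)/(y+1)$ of consecutive probabilities is $\exp(O(\sqrt{L/M}))$. Multiplying $\|\Delta\|_1$ such ratios gives one direction. Replacing $\Delta$ by $-\Delta$ gives the other.

Now let $N=\lfloor n/2\rfloor$ users take part, with user 1 holding either $x$ or $x'$.

**Step 1: reduced messages.** Define the *reduced message* of a user to be its plain point, together with the shuffler that receives it. In the main mode, define it to be $\bot$. Let $\bar R_x$ be its law on input $x$.

Let $\nu$ be the part of this law contributed by modes 2–4. The measure $\nu$ does not depend on the input, and $\nu(\bot)\ge1/2$. For either shuffler,
$$\nu(z)=\frac{\beta\sigma^d}{n}\big(\ell^{-d}\,\mathbf 1\{z\in\mathcal Z\}+\mathbf 1\{z\in\mathcal Z'\}\big).$$

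We bound the contribution of the edge mode to a given $z$, for fixed $\tilde x$. A vertex $v$ contributes at most $(\lambda/n)\sigma^d2^{dj(v)}$. At most one cube of each level can produce $z$. By Lemma 1, at most $2^d$ points of $\mathcal S_i$ can do so. By (3.1), the total is at most
$$C(\lambda/n)\sigma^dr^{-d}\le C\lambda\sigma^d\ell^{-d}.$$

Every plain point lies in $\mathcal Z'$. Vertices of level greater than $j_1$ have values in $[-1,1)^d$, and so produce only points of $\mathcal Z$. For $z\notin\mathcal Z$, the total is therefore at most $C(\lambda/n)\sigma^d\ell^{-d}\le C\lambda\sigma^d$.

In all cases $\bar R_x\le(1+Cn\lambda/\beta)\,\nu$. Set $p=\Lambda^3/n$. Since $\Lambda^3\lambda/\beta=1/\Lambda$, for large $n$ we obtain
$$p(\bar R_x+\bar R_{x'})\le\nu .\tag{C.1}$$

**Step 2: clones.** We follow the cloning argument of [10]. Consider a user other than user 1 who is not in the edge mode and has reduced message $y$. Give this user type 0 with probability $p\bar R_x(y)/\nu(y)$, type 1 with probability $p\bar R_{x'}(y)/\nu(y)$, and otherwise no type. This is possible by (C.1).

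Each of users $2,\dots,N$ then has each type with probability $p$. Given type 0 or 1, its reduced message has law $\bar R_x$ or $\bar R_{x'}$ respectively. Give user 1 type 0 if it holds $x$, and type 1 if it holds $x'$. Call all typed users *clones*.

Let $K$ be the number of clones among users $2,\dots,N$. Let $N_v$ be the number of these users in the edge mode for $v$. By Chernoff bounds, except with probability $\delta/40$,
$$\Lambda^3/2\le K\le4\Lambda^3,\qquad N_v\ge\lambda/4\ \text{ for all }v.\tag{C.2}$$

Define the *hybrid view* by replacing every vertex sent by a clone with the root of its tree.

**Step 3: the two hybrid views are close.** In a hybrid view, the messages of a clone are determined by its reduced message. Condition on the set of clones and on the modes and messages of all other users, and assume (C.2).

The number of clones of type 0 is $1+\mathrm{Bin}(K,1/2)$ under $x$, and $\mathrm{Bin}(K,1/2)$ under $x'$. The hybrid view is the same randomized function of this number in both cases. The Fact bounds the privacy loss by
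$$C\sqrt{L/\Lambda^3}\le C/\Lambda=C\varepsilon/L\le\varepsilon/3 .$$
Hence the two hybrid views are $(\varepsilon/3,\delta/20)$-close.

**Step 4: each real view is close to its hybrid.** Condition on everything except the fair coins of those users among $2,\dots,N$ who are in the edge mode, and assume (C.2). None of these users is a clone, and their plain points do not depend on their coins.

Let $Y_v\sim\mathrm{Bin}(N_v,1/2)$ count those who send the parent of $v$. The histogram of vertices equals a fixed vector plus
$$\sum_vY_v\,(\mathbf e_{\mathrm{parent}(v)}-\mathbf e_v).$$
Replacing one vertex by the root has the same effect as adding $1$ to $Y_v$ along its path to the root. So the hybrid view is obtained from the real one by replacing $Y$ with $Y+\Delta$, where $\Delta$ is fixed by the conditioning and
$$\|\Delta\|_1\le2(K+1)(j_2+2)\le\Lambda^5 .$$
The Fact bounds the loss by $C\Lambda^5\sqrt{L/\lambda}\le C/\Lambda\le\varepsilon/3$. Hence the real and hybrid views are $(\varepsilon/3,\delta/20)$-close.

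Chaining the three comparisons gives privacy loss $\varepsilon$, with additive term $(1+e^{1/3}+e^{2/3})\delta/20\le\delta$. ∎

### D Proof of Lemma 4

By Jensen's inequality we may take $A$ deterministic. Let $K=n-N+1\ge n/2$. Complete $H$ to a view of $n$ users with independent copies $(X_j,T_j)$, $j\le K$, of $(X,T)$. Averaging over dummy users in this way is also used in [1]. The error
$$E=A(H+T_1+\dots+T_K)-(N-1)x_0-\sum_{j=1}^KX_j$$
satisfies $\mathbb E\|E\|^2\le V$.

Put $A_0(H)=\mathbb E[E\mid H]$, which gives the first claim. The analyzer depends on $H$ and $T_1$ only through $H+T_1$. Hence
$$\mathbb E[E\mid H,X_1,T_1]=A_1(H+T_1)-X_1$$
for some function $A_1$.

Given $H$, the $K$ variables $\mathbb E[E\mid H,X_j,T_j]-A_0(H)$ are projections of $E$ onto mutually orthogonal subspaces. They have the same law, so each has mean square at most $V/K\le2V/n$. ∎

### E Proof of Lemma 5

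The procedure draws the inserted points from their posterior distribution. We analyze it by exchanging two matchings along alternating paths, a classical device in the study of random matchings (see [14]).

Condition on the first messages $a_1,\dots,a_{N-1}$ of the users in $H$. Their second messages are then independent, with laws $R_{x_0}(\cdot\mid a_i)$. List the enlarged second multiset in uniformly random order as $y_1,\dots,y_M$, where $M=N-1+k$.

A *configuration* $\omega$ consists of an injection $\pi$ from the $N-1$ users to the $M$ positions, and a mark $U_t\in[0,1]^d$ at each of the $k$ *free* positions $t$ outside its image. Given $(a_i)$ and $(y_t)$, the true configuration has law proportional to
$$\prod_{i=1}^{N-1}R_{x_0}(y_{\pi(i)}\mid a_i)\prod_{t\text{ free}}P(dU_t,y_t).\tag{E.1}$$
Write $H(\omega)$ for the view formed by the $a_i$ and the $y_{\pi(i)}$.

Let $\omega$ be the true configuration. The procedure draws $\omega'$ independently from (E.1) and returns its marks. The law of this output does not depend on how the $a_i$ are ordered, so the two multisets suffice to compute it. The output has the same law as the true multiset of marks.

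**The paths.** Superpose the injections of $\omega$ and $\omega'$ to form a bipartite multigraph on users and positions. Every user has degree two, and every position has degree at most two. The components are therefore cycles, and paths whose ends are positions. We count an isolated position as a path.

The edges of a path alternate between the two injections. Hence each path contains exactly one position that is free in $\omega$, and exactly one that is free in $\omega'$. There are thus $k$ paths $\gamma$. Each one pairs a mark $U_\gamma$ of $\omega$ with a mark $U'_\gamma$ of $\omega'$, and we bound the cost of this pairing.

Exchanging $\omega$ and $\omega'$ on any set of paths, marks included, gives another pair of configurations. The new pair has the same multigraph and the same product of weights (E.1). Take independent uniform signs $\chi=(\chi_\gamma)$. Let $\omega_\chi$ agree with $\omega'$ on the paths with $\chi_\gamma=-1$, and with $\omega$ elsewhere. By the invariance just noted, $\omega_\chi$ also has law (E.1).

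**An identity for each path.** Let $U_\gamma(\chi)$ and $B_\gamma(\chi)$ be the mark and message at the position of $\gamma$ that is free in $\omega_\chi$. Put
$$\Phi(\chi)=A_0(H(\omega_\chi)),\qquad D_\gamma(\chi)=A_1\big(H(\omega_\chi)+(a,B_\gamma(\chi))\big)-\Phi(\chi)-U_\gamma(\chi).$$
Since $\omega_\chi$ is distributed as the true configuration,
$$\mathbb E\|\Phi\|^2\le V,\qquad\mathbb E\sum_\gamma\|D_\gamma\|^2=k\kappa^2.\tag{E.2}$$

The view $H(\omega_\chi)+(a,B_\gamma(\chi))$ contains every message on $\gamma$, whichever end is free. It therefore does not depend on $\chi_\gamma$. Multiply the definition of $D_\gamma$ by $\chi_\gamma$, and average over $\chi$ with $\omega,\omega'$ fixed. The term involving $A_1$ vanishes, and we obtain
$$\tfrac12(U_\gamma-U'_\gamma)=-\mathbb E_\chi[\chi_\gamma\Phi]-\mathbb E_\chi[\chi_\gamma D_\gamma].$$

Apply Bessel's inequality to the first term and Jensen's inequality to the second. This gives
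$$\sum_\gamma\|U_\gamma-U'_\gamma\|^2\le8\,\mathbb E_\chi\|\Phi\|^2+8\,\mathbb E_\chi\sum_\gamma\|D_\gamma\|^2 .$$
Taking expectations and using (E.2) proves the lemma. ∎

### F Proof of Lemma 6

**One refinement step.** Fix $t\in(0,1]$, and put $k=\lceil V^{1/2}t^{-(d+2)/2}\rceil$. Remove $a$ from the first multiset. Draw $k-1$ further pairs from $P$, insert their messages into the second multiset, and apply Lemma 5. Let $\mathcal M_t$ be the output.

Call $U_j$ *good* if some point of $\mathcal M_t$ is within distance $t/2$ of $U_j$ and at distance more than $3t$ from all other points of $\mathcal M_t$.

By Lemma 5, the expected number of $U_j$ matched at distance more than $t/2$ is at most $32(V+k\kappa^2)/t^2$. The multiset $\mathcal M_t$ is distributed as $k$ independent points of density at most $8$. So the expected number of its points that have a neighbour within $3t$ is at most $Ck(k-1)t^d$.

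The $k$ pairs enter symmetrically. Hence the real point $U$ fails to be good with probability at most
$$\frac{32V}{kt^2}+\frac{32\kappa^2}{t^2}+C(k-1)t^d\le C(Vt^{d-2})^{1/2}+\frac{32\kappa^2}{t^2}.\tag{F.1}$$

Let $F_t$ map a point to its nearest neighbour in $\mathcal M_t$. Suppose that $U$ is good, with witness $U'$, and that $\|z-U\|\le t$. Then $\|z-U'\|\le3t/2$, while every other point of $\mathcal M_t$ is farther than $3t/2$ from $z$. Thus, outside an event of probability (F.1),
$$\|F_t(z)-U\|\le t/2\quad\text{for all }z\text{ with }\|z-U\|\le t.\tag{F.2}$$

**Iteration.** Let $t_i=2^{-i}c_0V^{-1/(d-2)}$, where $c_0\le1$ depends only on $d$. Start from a $t_0$-net of $[0,1]^d$ with at most $CJ$ points. Apply $F_{t_0},F_{t_1},\dots$ to each point, for as long as $t_i>s$. If (F.2) holds at each of these scales, one of the final points is within distance $s$ of $U$.

Since $d\ge3$, both terms of (F.1) sum geometrically over these scales. The total failure probability is at most
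$$Cc_0^{(d-2)/2}+43\kappa^2/s^2 .$$
Choose $c_0$ so that the first term is at most $1/8$. On a view for which some step is undefined, return the initial net. ∎

### G Proof of Lemma 7

The two shufflers play symmetric roles, so we take $i=1$ and drop the index. Integrating $R_x^1(a)$ over $\Gamma(a)$ and summing over $a$ shows that $m\le8$. We may assume $nm\ge32$.

For each $a$ with $q(a)>0$, define a law $P_a$ by drawing $U$ uniformly from $\Gamma(a)$ and then $B\sim R_U(\cdot\mid a)$. Under $P_a$, the density of $U$ is at most $8$. Since $R^1_x(a)\ge q(a)$ on $\Gamma(a)$,
$$\mathbb P\big(X\in dx,\ T=(a,b)\big)\ge\frac{q(a)}8\,P_a(dx,b).\tag{G.1}$$

By averaging, choose $x_0$ such that $\mathcal W=\mathcal W(x_0)$ satisfies $\sum_{a\in\mathcal W}q(a)\ge7m/8$. Let $\kappa_a$ be the quantity (5.2) for $x_0,a,P_a$. Lemma 4 and (G.1) give
$$\sum_aq(a)\kappa_a^2\le16V/n .$$

Set $s^2=4\cdot43\cdot16\,V/(nm)$. Consider the following attack. For every $a\in\mathcal W$ with $q(a)>0$ that occurs in the first multiset, run the procedure of Lemma 6 with $a$ and $P_a$. Return the union of the lists.

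By (G.1), the left side of (5.1) is at least
$$\sum_{a\in\mathcal W}\frac{q(a)}8\Big(\frac78-\frac{43\kappa_a^2}{s^2}\Big)\ge\frac18\Big(\frac{49m}{64}-\frac m4\Big)\ge\frac m{16}.$$
By (5.3), the expected size of the list on $H^0$ is at most $CJnm$. Since $1/n\le m/32$, inequality (5.1) gives $s^{-d}\le CJn$. Substituting the value of $s$,
$$nm\le CV(Jn)^{2/d}=CJn^{2/d}.\qquad∎$$

### H Proof of Theorem 2(b)

Order each user's two messages at random. This leaves the merged view unchanged, and makes $R^1_x=R^2_x$. Take $N=n$, and let $H,H^0$ be merged views. Then (5.1) still holds.

For $(y,y')\sim R_x$, put $\eta=f(y)+f(y')-x$. Accuracy on the dataset in which all users hold $x$ gives
$$\mathbb E\|\eta\|^2\le V/n\quad\text{for every }x.\tag{H.1}$$
We use (H.1) in place of Lemma 4, and redefine $\kappa^2=\mathbb E\|f(a)+f(B)-U\|^2$.

The two attacks, in Appendix G and Section 5, now range over all messages of the merged multiset. This changes their expected list sizes by constant factors only. It remains to reprove Lemma 6. For this it suffices to construct, at each scale $t\le t_0$, a map $F_t$ that satisfies (F.2) with failure probability at most the right side of (F.1).

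Define
$$u(y)=f(a)+f(y),\qquad u^*(y)=f(a)+x_0-f(y).$$
For the pair $(y,y')$ of a user in $H$, we have $u(y)-u^*(y')=u(y')-u^*(y)=\eta$.

Let $\rho$ equal $1$ on $[0,3]$, vanish on $[4,\infty)$, and be linear in between. For $v$ in the lattice $(t/\sqrt d)\mathbb Z^d$, put
$$\psi_v(z)=(z-v)\,\rho(\|z-v\|/t),\qquad S_v(H)=\sum_{y\in H}\big[\psi_v(u(y))-\psi_v(u^*(y))\big].$$
The maps $\psi_v$ are $C$-Lipschitz, and each point lies in at most $C$ of their supports. Hence $\sum_v\|\psi_v(z)-\psi_v(z')\|^2\le C\|z-z'\|^2$. By (H.1) and the independence of the users,
$$\sum_v\mathbb E\|S_v(H)-\mathbb ES_v(H)\|^2\le CV.\tag{H.2}$$

Remove $a$ from the view, leaving $H+B$. Given $z$, let $v$ be the nearest lattice point and define
$$F_t(z)=v+S_v(H+B)-\mathbb ES_v(H).$$
Consider the following three conditions.

1. $\|u(B)-U\|\le t/4$. This fails with probability at most $16\kappa^2/t^2$.
2. $\|x_0+2f(a)-2U\|\ge7t$. This fails with probability at most $Ct^d$.
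3. $\|S_v(H)-\mathbb ES_v(H)\|\le t/4$ for all lattice points $v$ within distance $2t$ of $U$. Since $U$ is independent of $H$ and has density at most $8$, (H.2) shows that this fails with probability at most $CVt^{d-2}$.

Suppose that all three hold and that $\|z-U\|\le t$. Then $\|v-U\|\le2t$. Condition 1 gives $\psi_v(u(B))=u(B)-v$. Since $u^*(B)=x_0+2f(a)-u(B)$, conditions 1 and 2 give $\|u^*(B)-v\|\ge4t$, so that $\psi_v(u^*(B))=0$. Therefore
$$F_t(z)=u(B)+S_v(H)-\mathbb ES_v(H),$$
which is within distance $t/2$ of $U$.

Finally, $t^d\le Vt^{d-2}\le1$ for $t\le t_0$, so the total failure probability is at most the right side of (F.1). The iteration in Appendix F now applies unchanged. ∎
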